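# Three Units per Cluster Suffice: One-way ANOVA from Marginal Weights under Systematic PPS Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-way analysis of variance (ANOVA) model under two-stage informative sampling when only marginal weights are available. In each of about $m$ sampled clusters, $n$ of $N$ units are drawn by systematic probability proportional to size (PPS) sampling from a randomly ordered list. We give a closed-form pair weight, computed from the marginal weights of the sampled units, whose design bias is at most $N^Ce^{-cN/n}$ for every population with bounded, aperiodic size measures. For $n\ge3$, the resulting pseudo posterior yields root-$m$ inference for both variance components once $N/n$ exceeds a multiple of $\log(mN)$. Sizes may depend arbitrarily on the responses, and no balance condition is needed. For $n=2$, no estimator is uniformly root-$m$ consistent unless $N$ is at least of order $m^{1/4}/\sqrt{\log m}$. The proof determines the distribution of a randomized systematic sample up to exponentially small error, which sums the Hartley–Rao expansion to all orders.

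## 1 Introduction

Marginal sampling weights correct informative selection in any statistic that is a sum over single units. Variance components describe how two units of a cluster vary together, so the corresponding correction calls for joint inclusion probabilities. Survey files rarely supply these. Under PPS sampling they also depend on the sizes of units that were never sampled.

Savitsky, Williams and Srivastava (2020) use the one-way ANOVA model to examine what marginal weights can achieve with a small sample in each cluster. Their analysis of a double-weighted pseudo posterior requires the weighted residuals to balance within clusters. Their simulations use systematic PPS sampling. When the size measure is a strongly skewed function of the residual, balance fails and their estimate of the random effects variance is biased.

This paper shows that, for that sampling algorithm, marginal weights suffice without balance. Let $S$ be the sample of $n\ge3$ units from one cluster, let $w_j$ be the conditional weight of unit $j$, and put $p_j=1/(nw_j)$. We weight a sampled pair by

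$$
W_{ij}=\frac{n}{n-1}\,w_iw_j\,(1-p_i-p_j+\bar p_{ij}),\qquad \bar p_{ij}=\frac1{n-2}\sum_{\ell\in S\setminus\{i,j\}}p_\ell. \tag{1}
$$

The expansion of Hartley and Rao (1962) suggests that the last factor removes the bias of order $1/N$. We prove that it removes the bias of every order. Three sampled units per cluster then support root-$m$ inference when population clusters have size of order $\log m$. With two sampled units from clusters of the same size, every estimator has worst-case error at least of order $(\log m)^{-3}$.

We first review the existing approaches and then state the assumptions and results. Proofs are in the appendices.

## 2 Mixed Effects Estimation from Marginal Weights

The population has $M$ clusters of $N$ units, generated by

$$
y_{\ell h}=\mu+a_h+\epsilon_{\ell h},\qquad a_h\sim\mathcal N(0,\sigma_a^2),\qquad \epsilon_{\ell h}\sim\mathcal N(0,\sigma_\epsilon^2), \tag{2}
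$$

with all effects and errors independent. The parameter is $\theta=(\mu,\sigma_a^2,\sigma_\epsilon^2)$, and its true value $\theta_0$ has positive variances. For each cluster $h$ in the first-stage sample $S_c$, the analyst sees its weight $w_h=1/\pi_h$. The analyst also sees the responses and conditional weights $w_{j|h}=1/\pi_{j|h}$ of the units $j$ in its second-stage sample $S_h$.

Pfeffermann et al. (1998) and Rabe-Hesketh and Skrondal (2006) insert these weights at each level of the model. Their consistency arguments let the within-cluster sample size grow. Savitsky and Williams (2022) weight both the likelihood and the random effects distribution, which gives the estimator studied by Savitsky et al. (2020). The EM method of Slud (2020a) is consistent for bounded samples when the second stage is noninformative.

A second approach weights pairs by inverse joint inclusion probabilities (Korn and Graubard, 2003; Rao, Verret and Hidiroglou, 2013; Yi, Rao and Li, 2016). Williams and Savitsky (2018) use pairwise weights in a pseudo posterior. Rao et al. suggest approximating the joint probabilities from marginal ones and leave the accuracy of doing so for future study. Lumley and Huang (2023) implement a sample version of the approximation of Hájek (1964). For fixed $n$ its relative bias has exact order $1/N$, as Section 3.5 shows.

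Some knowledge of the design is needed. Slud (2020b) constructs informative designs under which marginal weights fail to identify the variance components. Lee, Williams and Savitsky (2026) continue to list informative selection with small within-group samples as an identification limitation. We assume that the selection algorithm is known, and we place no model on the relation between sizes and responses.

For randomized systematic sampling, Hartley and Rao (1962) obtained the first terms of an expansion of the joint inclusion probabilities for fixed $n$. Exact formulas and further approximations are given by Connor (1966), Knottnerus (2011), and van Berkel and Vondenhoff (2026). The underlying probability problem is renewal theory without replacement, for which Neyman (1982) proved the limit theorem. Filmus, Oren and Soundararajan (2016) obtain related estimates with superpolynomially small error, averaged over independent random sizes. We need an exponentially accurate formula that holds for a fixed population.

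## 3 Consistency of the Pair-Weighted Estimator

### 3.1 Preliminaries

Consider one cluster $U=\{1,\dots,N\}$ with sizes $x_\ell\in[1,b]$. Write

$$
x(A)=\sum_{\ell\in A}x_\ell,\qquad X=x(U),\qquad p_\ell=x_\ell/X,\qquad L=N/n.
$$

We assume $n\ge2$ and $L\ge b$ throughout.

*Randomized systematic sampling* lays the units in uniformly random order around a circle of circumference $X$, as half-open intervals of lengths $x_\ell$. It selects the units covering $n$ equally spaced points, the first of which is uniform on the circle. Unit $\ell$ has inclusion probability $np_\ell$, in agreement with the notation in (1).

We write $n_{(r)}=n(n-1)\cdots(n-r+1)$. The letters $c$ and $C$ denote positive constants that may change between occurrences. Unless otherwise stated, they depend only on $b$ and the constant $\kappa$ introduced below.

### 3.2 Model specifications

Let $W_{ijh}$ be the weight (1) in cluster $h$, and let $f(\cdot,\cdot\mid\theta)$ be the density of two responses from one cluster. Given a prior density $\Pi$, define the pseudo posterior

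$$
\Pi(\theta\mid\text{data})\propto\Pi(\theta)\prod_{h\in S_c}\ \prod_{\{i,j\}\subset S_h}f(y_{ih},y_{jh}\mid\theta)^{\tilde w_{ijh}}. \tag{3}
$$

The exponents are proportional to $w_hW_{ijh}$ and sum to $m$, the expected number of sampled clusters.

The data enter (3) through four statistics. Put

$$
g(y,y')=\Big(1,\ \frac{y+y'}2,\ \frac{(y+y')^2}4,\ \frac{(y-y')^2}2\Big)^{\!\top},\qquad
T_h=\sum_{\{i,j\}\subset S_h}W_{ijh}\,g(y_{ih},y_{jh}),
$$

and $T_+=\sum_{h\in S_c}w_hT_h$. The point estimator is $\hat\theta=F(T_+)$, where

$$
F(t_0,t_1,t_2,t_3)=\Big(\frac{t_1}{t_0},\ \frac{t_2}{t_0}-\frac{t_1^2}{t_0^2}-\frac{t_3}{2t_0},\ \frac{t_3}{t_0}\Big).
$$

The sandwich estimator of the covariance of $\sqrt m\,\hat\theta$ is

$$
\hat\Sigma=m\,\nabla F(T_+)\Big(\sum_{h\in S_c}w_h^2\,T_hT_h^\top\Big)\nabla F(T_+)^\top.
$$

### 3.3 Assumptions

Fix $\kappa\in(0,1)$. Call a set $A$ of units *$\kappa$-regular* if

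$$
\frac1{|A|}\sum_{\ell\in A}\sin^2(\omega x_\ell/2)\ge\kappa\qquad\text{for all }1/b\le\omega\le\Omega, \tag{4}
$$

where either the sizes are integers and $\Omega=\pi$, or $\Omega=e^{\kappa L}$. We call these the integer case and the general case.

**(C1) (First stage.)** The vectors $(a_h,\{\epsilon_{\ell h}\}_\ell,\{x_{\ell h}\}_\ell,\pi_h)$ are independent and identically distributed over $h$. Given the population, clusters are selected independently, with $\pi_h\ge m/(\gamma M)$ for a constant $\gamma$.

**(C2) (Second stage.)** Independently in each selected cluster, $n$ units are drawn by randomized systematic sampling with sizes in $[1,b]$.

**(C3) (Aperiodicity.)** Each cluster is $\kappa$-regular with probability at least $1-1/m$.

The sizes and $\pi_h$ may depend on the random effect and on all residuals of the cluster. This dependence, and the numbers $M,N,n$, may change with $m$. The bounds in (C1) and (C2) correspond to the weight bounds of Savitsky et al. (2020). The first-stage sampling fraction may tend to zero.

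Assumption (C3) is a finite population form of Cramér's condition. Suppose that the sizes are independent, possibly given cluster-level variables, and that $\mathbb E\sin^2(\omega x_\ell/2)\ge\kappa_0>0$ over the relevant frequencies. This holds for any fixed size distribution with an absolutely continuous component, and for integer sizes whose possible values have greatest common divisor one.

The left side of (4) is $(b/2)$-Lipschitz in $\omega$. Hoeffding's inequality on a grid of spacing $\kappa_0/(3b)$ therefore gives regularity with $\kappa=\kappa_0^2/9$, except with probability $Ce^{-\kappa N}$. An example is the most unbalanced size measure of Savitsky et al., $1+\max(0,\epsilon)^2$, capped at any $b>1$.

### 3.4 Distribution of a Systematic Sample

This subsection and the next concern a fixed population and use no model. Set $V_0(A)=1$ and

$$
V_d(A)=\int_0^{1/b}\frac{\tau^{d-1}}{(d-1)!}\prod_{\ell\in A}(1-\tau x_\ell)\,d\tau,\qquad d\ge1.
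$$

**Proposition 1.** *Lay a $\kappa$-regular set $A$ in uniformly random order on $[0,x(A))$. If $L/4\le v\le x(A)-L/4$, then for every $k\in A$,*

$$
\big|\mathbb P(k\text{ covers }v)-x_kV_1(A\setminus\{k\})\big|\le Ce^{-cL}.
$$

Applying the proposition to one sampling point at a time gives the whole design. For $B\subset U$ with $1\le|B|=r\le n$, define

$$
q(B)=\frac{n_{(r)}}X\Big(\prod_{j\in B}x_j\Big)V_{r-1}(U\setminus B).
$$

**Theorem 2.** *If $U$ is $\kappa$-regular, a randomized systematic sample $S$ satisfies*

$$
\sum_{|s|=n}|\mathbb P(S=s)-q(s)|\le N^Ce^{-cL},\qquad |\mathbb P(B\subset S)-q(B)|\le N^{C+r}e^{-cL}.
$$

The first bound identifies the design, up to exponentially small total variation, with a simple scheme. Draw one unit with probabilities $p_\ell$. Then take the $n-1$ remaining units with the smallest ratios $u_\ell/x_\ell$, where the $u_\ell$ are independent uniforms. This second step is the sequential Poisson sampling of Ohlsson (1998). Indeed, $q(s)$ is the probability that the scheme selects $s$ with all $n-1$ ratios below $1/b$.

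For pairs, the second bound reads

$$
\mathbb P(i,j\in S)=n(n-1)p_ip_j\int_0^{X/b}\prod_{\ell\ne i,j}(1-tp_\ell)\,dt+O(N^Ce^{-cL}). \tag{5}
$$

The integral equals $1+p_i+p_j-\sum_\ell p_\ell^2+O(N^{-2})$, which is the beginning of the Hartley–Rao expansion. For fixed $n$ the error in (5) is smaller than every power of $1/N$, so the integral supplies all further terms.

### 3.5 Joint Weights from Marginal Weights

Formula (5) involves every unsampled size. One additional sampled unit is enough to cancel this dependence. More generally, $r-1$ additional units do so for a set of $r$ units.

For $B\subset S$ with $|B|=r$ and $n\ge2r-1$, define

$$
W_B=\frac1{n_{(r)}\prod_{j\in B}p_j}\ \operatorname*{ave}_{k_1,\dots,k_{r-1}}\ \prod_{a=1}^{r-1}\Big\{1-\sum_{j\in B}p_j-\sum_{a'<a}p_{k_{a'}}+(2a-1)p_{k_a}\Big\}.
$$

The average runs over ordered tuples of distinct units of $S\setminus B$. These weights are positive, and $r=2$ gives (1). With equal sizes they equal the exact weights $N_{(r)}/n_{(r)}$.

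**Theorem 3.** *Let $r\ge2$ and $n\ge2r-1$. If $U$ is $\kappa$-regular, then for every $B\subset U$ of size $r$,*

$$
\big|\mathbb E[\mathbb 1\{B\subset S\}W_B]-1\big|\le N^Ce^{-cL},
$$

*where $C$ may also depend on $r$.*

Consequently, for any values $g_B$, the statistic $\sum_{B\subset S}W_Bg_B$ estimates $\sum_{B\subset U}g_B$ with bias at most $N^Ce^{-cL}\sum_B|g_B|$. This applies to composite likelihoods of order $r$ in any two-level model.

For comparison, fix $n\ge3$ and write $\pi_j=np_j$. The sample Hájek weight satisfies

$$
w_iw_j\Big\{1-\frac{(1-\pi_i)(1-\pi_j)}{\sum_{\ell\in S}(1-\pi_\ell)}\Big\}^{-1}=W_{ij}\Big\{1-\frac{\bar p_{ij}}{n-1}+O(N^{-2})\Big\}.
$$

By Theorem 3, its relative bias has exact order $1/N$.

The theorem also bears on classical variance estimation. Inserting (1) in the Sen–Yates–Grundy estimator gives

$$
\frac1{n-1}\sum_{\{i,j\}\subset S}(1-\pi_i-\pi_j+n\bar p_{ij})\Big(\frac{y_i}{\pi_i}-\frac{y_j}{\pi_j}\Big)^2.
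$$

This is the Hartley–Rao estimator with the population quantity $n^{-1}\sum_U\pi_\ell^2$ replaced by a leave-two-out sample mean. Sample-based variants of that estimator are familiar (see Brewer and Donadio, 2003). Theorem 3 shows that this variant has exponentially small bias.

### 3.6 Main Results for θ

**Theorem 4.** *There is a constant $C_0=C_0(b,\kappa)$ with the following property. Suppose that (2) and (C1)–(C3) hold, that $m\to\infty$, and that*

$$
n\ge3,\qquad N/n\ge C_0\log(mN). \tag{6}
$$

1. *There are bounded matrices $\Sigma_m$ such that the Lévy–Prokhorov distance between the law of $\sqrt m(\hat\theta-\theta_0)$ and $\mathcal N(0,\Sigma_m)$ tends to zero.*
2. *$\hat\Sigma-\Sigma_m\to0$ in probability.*
3. *Let the prior density, possibly improper, be bounded, and be continuous and positive at $\theta_0$. Under (3), the law of $\sqrt m(\theta-\hat\theta)$ converges in total variation, in probability, to $\mathcal N(0,I_0^{-1})$. Here $I_0$ is the Fisher information of one pair at $\theta_0$.*

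The pseudo posterior therefore contracts on $\theta_0$ at rate $m^{-1/2}$. A flat prior on $\mu$ with inverse gamma priors on the variances is allowed. If the eigenvalues of $\Sigma_m$ stay away from zero, rescaling the draws by the sandwich adjustment of Williams and Savitsky (2021) gives intervals with correct asymptotic coverage.

The requirement $n\ge3$ cannot be removed by using another estimator.

**Theorem 5.** *Let $n=2$, $b\ge3$ and $\kappa\le\frac12\sin^2\{1/(2b)\}$. There are $c>0$ and $N_0$ such that the following holds for all $N\ge N_0$, $M\ge m\ge2$ and $\theta_0=(\mu,\sigma_a^2,\sigma_\epsilon^2)$. Put*

$$
\delta=\frac c{N^2\log m},\qquad \theta_1=\big(\mu,\ \sigma_a^2+\delta\sigma_\epsilon^2,\ (1-\delta)\sigma_\epsilon^2\big).
$$

*There are two models satisfying (2) and (C1)–(C3), with parameters $\theta_0$ and $\theta_1$, under which the laws of all observed labels, weights and responses are within total variation distance $1/m$. Hence, under at least one of them, any given estimator of $\sigma_a^2$ has error at least $\delta\sigma_\epsilon^2/2$ with probability at least $1/4$.*

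Uniform root-$m$ estimation with two units thus requires $N\gtrsim m^{1/4}/\sqrt{\log m}$. With three units, a sufficiently large multiple of $\log m$ is enough.

## 4 Two Exact Calculations

Take $n=3$, seven units of size 1 and one unit of size 2. Two given small units are sampled with the large unit with probability $2/63$, and with a third small unit with probability $3/63$. The respective weights (1) are $27/2$ and $12$, so

$$
\mathbb E[\mathbb 1\{i,j\in S\}W_{ij}]=(27+36)/63=1.
$$

The same expectation is about $0.94$ for the sample Hájek weight. It is $15/14$ for the with-replacement weight $nw_iw_j/(n-1)$.

Some aperiodicity condition is necessary. Take $n=3$ and a large $N\equiv1\pmod 3$, with two units of size 1 and all others of size 2. The spacing $X/3$ is an even integer, while the left endpoints of the two small units differ by an odd integer. These units are never sampled together, so no weight can satisfy Theorem 3. The average in (4) at $\omega=\pi$ is only $2/N$.

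## 5 Discussion

Under randomized systematic PPS sampling, the marginal weights in a sample of three determine pair weights with exponentially small bias. This removes the need for balanced residuals, joint inclusion probabilities or a growing within-cluster sample.

The results require a randomly ordered list and unscaled design weights. They do not cover sorted lists or weights altered for nonresponse. Condition (6) lets the population cluster size grow slowly, whereas Savitsky et al. (2020) keep it bounded. For bounded $N$ we obtain only a bias bound, with constants that we have not made explicit. We have not proved that logarithmic growth is necessary for $n\ge3$, or that the exponent $1/4$ is sharp for $n=2$.

## Appendix A: Proof of Proposition 1

In Appendices A–C we may assume that $L$ exceeds a large constant, since otherwise the claims follow by enlarging $C$.

Put $A'=A\setminus\{k\}$, $Y=x(A')$ and $\eta=L/(16Y)$. In the integer case replace $v$ by $\lfloor v\rfloor$, which does not change the covering unit. Then

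$$
v-b\ge L/8,\qquad Y-v\ge L/8,\qquad \eta\le1/4,\qquad \eta|A'|\ge L/(16b).
$$

Let $\xi_\ell(s)=(1-e^{-sx_\ell})/s$, an entire function with $\xi_\ell(0)=x_\ell$. Choose $\omega_0\in(0,1/(2b)]$, depending only on $b$, such that for complex $|s|\le\omega_0$ and $t\in[0,1]$,

$$
|s\xi_\ell(s)|\le\frac1{4b},\qquad \Big|\frac{\xi_\ell(s)}{1-ts\xi_\ell(s)}-x_\ell\Big|\le\frac12. \tag{7}
$$

### A.1 Reduction to independent summands

Generate the order from independent uniform variables, as in Owen (1972). Given that the variable of unit $k$ equals $t$, its left endpoint is $Z=\sum_{\ell\in A'}B_\ell x_\ell$, where the $B_\ell$ are independent Bernoulli$(t)$. It covers $v$ exactly when $v-x_k<Z\le v$.

If $t\le\eta$, this event requires $Z\ge L/8$, although $\mathbb E_tZ\le L/16$. If $t\ge1-\eta$, the same statement holds for $Y-Z$. Chernoff's bound gives

$$
\mathbb P(k\text{ covers }v)=\int_\eta^{1-\eta}\mathbb P_t(v-x_k<Z\le v)\,dt+O(e^{-cL}). \tag{8}
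$$

### A.2 Removing the high frequencies

Write $\Phi_t(s)=\mathbb E_te^{-sZ}=\prod_{\ell\in A'}\{1-ts\xi_\ell(s)\}$. For $t\in[\eta,1-\eta]$ and $\omega_0\le|\omega|\le\Omega$,

$$
|\Phi_t(i\omega)|\le\exp\Big\{-2t(1-t)\sum_{\ell\in A'}\sin^2(\omega x_\ell/2)\Big\}\le e^{-cL}. \tag{9}
$$

For $|\omega|\ge1/b$ this follows from (4). For smaller $|\omega|$, each summand is at least $(\omega_0/\pi)^2$.

We claim that, uniformly in these $t$,

$$
\mathbb P_t(v-x_k<Z\le v)=\frac1{2\pi i}\int_{-i\omega_0}^{i\omega_0}e^{sv}\chi(s)\xi_k(s)\Phi_t(s)\,ds+O(e^{-cL}), \tag{10}
$$

where $\chi$ is analytic, $|\chi|\le C$ on $|s|\le\omega_0$, and $\chi(0)=1$. In the integer case, Fourier inversion on $[-\pi,\pi]$ and (9) give this with $\chi(s)=s/(1-e^{-s})$.

In the general case, let $\rho=\Omega^{-1/2}$ and let $G$ be an independent standard normal variable. For any $u$ and $x>0$,

$$
\mathbb P_t(u-x<Z+\rho G\le u)=\frac1{2\pi}\int_{\mathbb R}e^{i\omega u}\,\frac{1-e^{-i\omega x}}{i\omega}\,e^{-\rho^2\omega^2/2}\,\Phi_t(i\omega)\,d\omega.
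$$

The fraction has modulus at most $\min(x,2/|\omega|)$. By (9), the range $\omega_0\le|\omega|\le\Omega$ contributes $O(Le^{-cL})$. The range $|\omega|>\Omega$ contributes $O(e^{-\Omega/2})$.

In particular, $Z+\rho G$ falls in any given interval of length $2\sqrt\rho$ with probability $O(e^{-cL})$. Also $\mathbb P(|\rho G|>\sqrt\rho)\le\rho$. Replacing $Z$ by $Z+\rho G$ therefore changes the left side of (10) by $O(e^{-cL})$. This proves (10) with $\chi(s)=e^{\rho^2s^2/2}$.

### A.3 Integrating over t

Define

$$
Q(z,s)=\prod_{\ell\in A'}\{1-z\xi_\ell(s)\},\qquad H_t(s)=\int_0^{1/b}Q(ts+\tau,s)\,d\tau,
$$

so that $Q(ts,s)=\Phi_t(s)$. For $0\le\tau\le1/b$ and $|s|\le\omega_0$, (7) gives

$$
\left|\frac{1-(ts+\tau)\xi_\ell}{1-ts\xi_\ell}\right|\le1-\tau x_\ell+\frac\tau2\le1-\frac\tau2.
$$

It follows that

$$
|H_t(s)|\le|\Phi_t(s)|,\qquad |Q(ts+1/b,s)|\le\Big\{\Big(1+\frac1{4b}\Big)\Big(1-\frac1{2b}\Big)\Big\}^{|A'|}\le e^{-cL}. \tag{11}
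$$

Since $\partial_tH_t(s)=s\{Q(ts+1/b,s)-\Phi_t(s)\}$, we have, uniformly for $0<|s|\le\omega_0$,

$$
\int_\eta^{1-\eta}\Phi_t(s)\,dt=\frac{H_\eta(s)-H_{1-\eta}(s)}s+O(e^{-cL}).
$$

Combining this with (8) and (10) yields

$$
\mathbb P(k\text{ covers }v)=\frac1{2\pi i}\int_{-i\omega_0}^{i\omega_0}e^{sv}\chi(s)\xi_k(s)\,\frac{H_\eta(s)-H_{1-\eta}(s)}s\,ds+O(e^{-cL}).
$$

### A.4 The residue

The integrand is analytic at zero because $H_t(0)=V_1(A')$ for every $t$. Move the path to the right half of the circle $|s|=\omega_0$. Then move the term containing $H_\eta$ to the left half. The second move contributes the residue $x_kV_1(A')$, which is the claimed main term.

By (11), it remains to bound $e^{sv}\Phi_\eta(s)$ on the left half and $e^{sv}\Phi_{1-\eta}(s)$ on the right half. On the left, write $s=-\sigma+i\omega$ with $\sigma\ge0$. For $x\in[1,b]$ we have $|s|x\le1/2$, and hence

$$
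\begin{aligned}
|1-\eta+\eta e^{-sx}|^2&=(1-\eta+\eta e^{\sigma x})^2-4\eta(1-\eta)e^{\sigma x}\sin^2(\omega x/2)\\
&\le1+3\eta x(\sigma-\omega^2/\pi^2).
\end{aligned}
$$

Using $\eta Y=L/16$, $v\ge L/8$ and $\sigma+\omega^2\ge\omega_0^2$, we obtain

$$
|e^{sv}\Phi_\eta(s)|\le\exp\Big\{-\frac{\sigma L}8+\frac{3L}{32}\Big(\sigma-\frac{\omega^2}{\pi^2}\Big)\Big\}\le e^{-cL}.
$$

On the right, $e^{sv}\Phi_{1-\eta}(s)=e^{-s(Y-v)}\Phi_\eta(-s)$. The same estimate applies because $Y-v\ge L/8$. ∎

## Appendix B: Proof of Theorem 2

Let $J_1,\dots,J_n$ be the units covering the successive sampling points, which are $D=X/n\ge L$ apart. We have $\mathbb P(J_1=j)=p_j$. Condition on $J_1$ and on the position of the first point within it. Removing $J_1$ leaves the other units in uniformly random order on a line, with fixed sampling points $v_2<\dots<v_n$.

### B.1 A comparison sample

Mark each remaining unit independently with probability $x_\ell/b$. Let $K_1,K_2,\dots$ be the marked units read from the right end, with a dummy value once they are exhausted. Representing the order by independent uniforms gives, for distinct $k_1,\dots,k_d$,

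$$
\mathbb P(K_1=k_1,\dots,K_d=k_d)=\Big(\prod_a\frac{x_{k_a}}b\Big)\int_0^1\frac{t^{d-1}}{(d-1)!}\prod_{\ell\in R}\Big(1-\frac{tx_\ell}b\Big)dt=\Big(\prod_ax_{k_a}\Big)V_d(R), \tag{12}
$$

where $R=U\setminus\{J_1,k_1,\dots,k_d\}$. In the same way, the rightmost marked unit of any randomly ordered set $A$ equals $k$ with probability $x_kV_1(A\setminus\{k\})$.

### B.2 Long runs are regular

At each frequency in (4), the $N-1$ remaining units have average at least $3\kappa/4$. A run of at least $L/b$ consecutive positions is a simple random sample of them. By Hoeffding's (1963) inequality for sampling without replacement, its average is below $\kappa/2$ with probability at most $e^{-\kappa^2L/(8b)}$.

Put $\kappa'=\kappa^2/(16b)$. Take a union bound over at most $N^2$ runs and over a frequency grid of spacing $\kappa/(2b)$, extending to $\pi$ or to $e^{\kappa'L}$ as appropriate. The averages are $(b/2)$-Lipschitz in the frequency. Thus all these runs are $\kappa'$-regular, except with probability $CN^2e^{-cL}$.

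### B.3 Replacing one point at a time

For $1\le a\le n$, let

$$
\mathbf Y_a=(J_2,\dots,J_a,K_{n-a},\dots,K_1).
$$

Fix $a\ge2$ and put $d=n-a$. The vectors $\mathbf Y_a$ and $\mathbf Y_{a-1}$ differ only in that $J_a$ is replaced by $K_{d+1}$.

Reveal the initial part of the list through $J_{a-1}$, and the final part from $K_d$ onward together with its marks. These parts are empty when $a=2$ and $d=0$, respectively. They determine all common coordinates of the two vectors.

If $d\ge1$, the last $\lfloor(d+\frac12)L/b\rfloor$ units contain at least $d$ marks, except with probability $e^{-cL}$. This follows from Chernoff's bound, since each is marked with probability at least $1/b$ and $L$ is large. Apart from that exception, the final part exists and has length at most $(d+\frac12)D$.

Suppose that this length bound holds. The point $v_a$ is at least $(d+1)D-b$ from the right end of the line. It therefore lies in the unrevealed middle run $A$, at least $D-b$ from its left end and $D/2-b$ from its right end. In particular, $|A|\ge L/b$. Given the revealed parts, $A$ is in uniformly random order with independent marks.

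When $A$ is $\kappa'$-regular, Proposition 1 and B.1 show that the conditional probabilities of $\{J_a=k\}$ and $\{K_{d+1}=k\}$ differ by at most $Ce^{-cL}$ for each $k\in A$. Since $J_a\in A$, the two conditional laws are within $CNe^{-cL}$ in total variation. Adding the exceptional probabilities and summing over $a$ gives

$$
d_{\rm TV}\big\{(J_1,\dots,J_n),\ (J_1,K_{n-1},\dots,K_1)\big\}\le CN^3e^{-cL}. \tag{13}
$$

By (12), the second vector equals each ordering of an $n$-set $s$ with probability $q(s)/n!$. This proves the first claim.

For the second claim, fix an ordering of $B$. By (12), $q(B)/n_{(r)}$ is the probability that $(J_1,K_1,\dots,K_{r-1})$ equals this ordering. Similarly, $\sum_{s\supset B}q(s)/n_{(r)}$ is the probability that this happens and $K_{n-1}$ exists. By (13), the two differ by at most $CN^3e^{-cL}$. The first claim and $n_{(r)}\le N^r$ finish the proof. ∎

## Appendix C: Proof of Theorem 3

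For a set $A$, let $P_A(\tau)=\prod_{\ell\in A}(1-\tau x_\ell)$. Differentiation and the relation $\tau x_kP_{A\setminus\{k\}}=P_{A\setminus\{k\}}-P_A$ give

$$
\sum_{k\in A}x_kP_{A\setminus\{k\}}=-P_A',\qquad \tau\sum_{k\in A}x_k^2P_{A\setminus\{k\}}=-P_A'-x(A)P_A.
$$

For $d\ge1$, it follows that

$$
\frac{\tau^d}{d!}\sum_{k\in A}x_k\{x(A)+dx_k\}P_{A\setminus\{k\}}=-x(A)\Big(\frac{\tau^d}{d!}P_A\Big)'-\frac{\tau^{d-1}}{(d-1)!}P_A'.
$$

Integrate over $[0,1/b]$, treating the last term by parts. Since $P_A(0)=1$ and $0\le P_A(1/b)\le e^{-|A|/b}$,

$$
\sum_{k\in A}x_k\{x(A)+dx_k\}V_{d+1}(A\setminus\{k\})=V_{d-1}(A)+O(Ne^{-|A|/b}). \tag{14}
$$

Put $A_0=U\setminus B$ and $A_a=A_{a-1}\setminus\{k_a\}$. The average defining $W_B$ has $(n-r)_{(r-1)}$ terms, so

$$
\mathbb E[\mathbb 1\{B\subset S\}W_B]=\frac X{n_{(2r-1)}\prod_{j\in B}x_j}\sum_{k_1,\dots,k_{r-1}}\mathbb P(B\cup\{k_1,\dots,k_{r-1}\}\subset S)\prod_{a=1}^{r-1}\{x(A_{a-1})+(2a-1)x_{k_a}\},
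$$

where each $k_a$ ranges over $A_{a-1}$. The number of terms and their coefficients are bounded by powers of $N$. By Theorem 2, the expression equals

$$
\sum_{k_1,\dots,k_{r-1}}V_{2r-2}(A_{r-1})\prod_{a=1}^{r-1}x_{k_a}\{x(A_{a-1})+(2a-1)x_{k_a}\}+O(N^Ce^{-cL}).
$$

Sum over $k_{r-1},\dots,k_1$ in that order. Identity (14) with $d=2a-1$ shows that the sum over $k_a$ removes the $a$th factor and replaces $V_{2a}(A_a)$ by $V_{2a-2}(A_{a-1})$. The final value is $V_0(A_0)=1$, and the accumulated boundary terms are $O(N^Ce^{-N/b})$. ∎

## Appendix D: Proof of Theorem 4

Constants in the moment bounds below may also depend on $\gamma$ and $\theta_0$.

### D.1 Bias and moments

Define $t_h=T_h/\binom N2$ for every population cluster by drawing its second-stage sample in advance. Since $W_{ij}\le2b^2N^2/\{n(n-1)\}$, Jensen's inequality gives

$$
|t_h|^4\le\frac Cn\sum_{j\in S_h}(1+y_{jh}^8).
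$$

Each conditional inclusion probability is at most $bn/N$, so $\mathbb E|t_h|^4\le C$.

Let $\bar g_h$ be the average of $g$ over all pairs in cluster $h$. With $\lambda=\sigma_a^2+\sigma_\epsilon^2/2$, its mean is

$$
g_0=(1,\ \mu,\ \mu^2+\lambda,\ \sigma_\epsilon^2)^\top,
$$

evaluated at $\theta_0$. Thus $F(g_0)=\theta_0$.

Choose $C_0$ so that (6) makes the bound in Theorem 3, for $r=2$, at most $1/m$. Regular clusters then contribute $O(1/m)$ to $\mathbb E(t_h-\bar g_h)$. By (C3) and Hölder's inequality, the others contribute $O(m^{-3/4})$. Hence $\mathbb Et_h=g_0+o(m^{-1/2})$.

### D.2 The estimator

Let $Z_h=\mathbb 1\{h\in S_c\}w_ht_h$ and $\bar Z=M^{-1}\sum_hZ_h$. The $Z_h$ are independent and have mean $\mathbb Et_h$. By (C1),

$$
\frac mM\,\mathbb E|Z_h|^2\le C,\qquad \frac{m^2}{M^3}\,\mathbb E|Z_h|^4\le\frac Cm. \tag{15}
$$

Lyapunov's theorem therefore applies to $\sqrt m(\bar Z-g_0)$ along every subsequence on which its covariance converges.

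The map $F$ is homogeneous of degree zero, so $\hat\theta=F(\bar Z)$ and $\nabla F(g_0)g_0=0$. The delta method proves part 1 with

$$
\Sigma_m=\frac mM\,\nabla F(g_0)\,\mathbb E(Z_hZ_h^\top)\,\nabla F(g_0)^\top.
$$

Homogeneity also gives

$$
\hat\Sigma=\nabla F(\bar Z)\Big(\frac m{M^2}\sum_hZ_hZ_h^\top\Big)\nabla F(\bar Z)^\top.
$$

By (15), the entries of the middle matrix have bounded means and variances $O(1/m)$. This proves part 2.

### D.3 The pseudo posterior

Within a pair, $(y+y')/2\sim\mathcal N(\mu,\lambda)$ and $(y-y')/\sqrt2\sim\mathcal N(0,\sigma_\epsilon^2)$ are independent. Put $\hat\lambda=\hat\sigma_a^2+\hat\sigma_\epsilon^2/2$. Then (3) is proportional to $\Pi(\theta)e^{-mK(\theta)}$, where

$$
2K(\theta)=\log\frac\lambda{\hat\lambda}+\frac{\hat\lambda+(\mu-\hat\mu)^2}\lambda+\log\frac{\sigma_\epsilon^2}{\hat\sigma_\epsilon^2}+\frac{\hat\sigma_\epsilon^2}{\sigma_\epsilon^2}-2.
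$$

Uniformly for $\hat\theta$ near $\theta_0$, this formula gives

$$
K(\theta)\ge c\min(1,|\theta-\hat\theta|^2),\qquad \int e^{-4K(\theta)}\,d\theta\le C.
$$

Moreover, $mK(\hat\theta+u/\sqrt m)\to u^\top I_0u/2$ whenever $\hat\theta\to\theta_0$.

Change variables to $u=\sqrt m(\theta-\hat\theta)$. The region $|u|>\sqrt m$ has unnormalized mass $O(m^{3/2}e^{-c(m-4)})$. On its complement, dominated convergence gives $L^1$ convergence of the unnormalized density to $\Pi(\theta_0)e^{-u^\top I_0u/2}$. Since $\hat\theta\to\theta_0$ in probability, normalizing proves part 3. ∎

## Appendix E: Proof of Theorem 5

### E.1 Two size configurations

Let $A\subset U$ have $\lceil N/2\rceil$ elements, all of size 1. In configuration $e=0$, all other units have size 2. In configuration $e=1$, change $d=\lfloor N/4\rfloor$ of those units to size 1 and another $d$ to size 3. Both configurations are $\kappa$-regular and have the same total $X$. They therefore give the same weights to units of $A$.

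Let $\pi^{(e)}$ be the probability of selecting a given pair in $A$. Theorem 2, applied with $b=3$, gives $\pi^{(e)}\le C/(XN)$ and

$$
\pi^{(0)}-\pi^{(1)}=\frac2X\int_0^{1/3}P(\tau)\big[(1-2\tau)^{2d}-\{(1-2\tau)^2-\tau^2\}^d\big]\,d\tau+O(N^Ce^{-cN}).
$$

Here $P$ is the product of $1-\tau x_\ell$ over the unchanged units outside the pair. The integrand is nonnegative, and it is at least $c/N$ on $[1/N,2/N]$. Thus $\pi^{(0)}-\pi^{(1)}\ge c/(XN^2)$ for large $N$. Consequently there are real numbers $\nu_0,\nu_1$ with

$$
\nu_0+\nu_1=1,\qquad \nu_0\pi^{(0)}+\nu_1\pi^{(1)}=0,\qquad |\nu_e|\le CN. \tag{16}
$$

### E.2 A perturbation that leaves the sample law unchanged

Let $\varphi_u$ be the density of $\mathcal N(0,(1-u)I+u\mathbf 1\mathbf 1^\top)$ on $\mathbb R^N$. Generate the responses as $y_\ell=\mu+a+\sigma_\epsilon z_\ell$, where $a\sim\mathcal N(0,\sigma_a^2)$ is independent of $(z,A,e)$. Then $z\sim\varphi_0$ gives parameter $\theta_0$, and $z\sim\varphi_\delta$ gives $\theta_1$.

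We specify densities of $(z,A,e)$ with respect to Lebesgue measure in $z$, uniform probability in $A$ and counting measure in $e$. The first model has density $f_0=\varphi_0(z)/2$. Define

$$
G_A(z)=\beta\int_0^\delta\sum_{\{i,j\}\subset A}\partial_i\partial_j\varphi_u(z)\,du,\qquad f_*=f_0+\nu_eG_A(z),
$$

where $\beta=1/\mathbb P(1,2\in A)\le C$. The Gaussian identity $\partial_u\varphi_u=\sum_{i<j}\partial_i\partial_j\varphi_u$ (Plackett, 1954) and (16) show that the signed density $f_*$ has $z$-marginal $\varphi_\delta$.

The densities $f_*$ and $f_0$ induce the same measure on the sample $S$, its weights and $z_S$. There are two cases.

- If $S\not\subset A$, each term of $G_A$ contains a derivative in an unsampled coordinate. It vanishes when that coordinate is integrated out.
- If $S\subset A$, both configurations report the same weights. Their contributions cancel by the second equation in (16).

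### E.3 Restoring positivity

Let

$$
R_A(z)=N+|z|^2+\Big(\sum_Uz_\ell\Big)^2+\Big(\sum_Az_\ell\Big)^2.
$$

For $0\le u\le1/N$, the precision matrix of $\varphi_u$ is

$$
\Gamma=\frac1{1-u}\Big\{I-\frac{u\,\mathbf 1\mathbf 1^\top}{1+(N-1)u}\Big\}.
$$

With $\zeta=\Gamma z$,

$$
\frac2{\varphi_u}\sum_{\{i,j\}\subset A}\partial_i\partial_j\varphi_u=\Big(\sum_A\zeta_i\Big)^2-\sum_A\zeta_i^2-\sum_{i\ne j\in A}\Gamma_{ij}.
$$

We have

$$
\Big|\sum_A\zeta_i\Big|\le2\Big|\sum_Az_i\Big|+2\Big|\sum_Uz_i\Big|,\qquad |\zeta|\le2|z|,\qquad \Big|\sum_{i\ne j\in A}\Gamma_{ij}\Big|\le2N,
$$

so the preceding expression is bounded by $CR_A$ in absolute value. The formula for $\Gamma$ also gives $|\log(\varphi_u/\varphi_0)|\le CuR_A$. Finally, $\int e^{cR_A/N}\varphi_u\le C$, because the covariance matrix is at most $2I$.

Take $\Lambda=C_1\log m$ and $\delta=c_1/(N^2\Lambda)$, with $C_1$ large and $c_1$ small. On $\{R_A\le N\Lambda\}$,

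$$
|\nu_eG_A|\le CN^2\delta\Lambda\,\varphi_0\le\varphi_0/2,
$$

so $f_*\ge0$ there. The exponential moment bound then shows that the negative part satisfies

$$
\|f_*^-\|_1\le CN^2\delta\,e^{-c\Lambda}\le m^{-2}.
$$

For each $z$, rescale the positive part $f_*^+$ to have $z$-marginal $\varphi_\delta(z)$, and call the result $f_1$. The rescaling only decreases $f_*^+$ and removes total mass $\|f_*^-\|_1$. Thus $f_1$ is a probability density with $\|f_1-f_*\|_1\le2m^{-2}$. It defines the second model, whose parameter is exactly $\theta_1$.

By E.2, the observed laws of one sampled cluster under $f_0$ and $f_1$ are within $m^{-2}$ in total variation. Take $\pi_h=m/M$ in both models. Then (C1)–(C3) hold, and the laws of the entire sample are within $M(m/M)m^{-2}=1/m$.

Any test between the two models therefore has error probabilities summing to at least $1-1/m\ge1/2$. Applying this to the test that chooses the value of $\sigma_a^2$ nearer to a given estimate proves the last assertion. ∎
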